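# An On–Off Gain for the Maximal Asymptotic Decay Rate of the Boundary-damped Wave Equation by Unfiltered Finite Differences and Finite Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant boundary feedback gain, the standard Finite Difference and Finite Element models of the one-dimensional wave equation have decay rates that vanish with the mesh size $h$. Fourier filtering avoids this by discarding the high-frequency modes. It is shown here that the asymptotic rate can be restored with all modes kept, by occasionally switching the damper off. For a string of length $L$ and any $\xi>0$, a single gain with values in $\{0,\xi\}$ is constructed, independent of the mesh, the scheme and the data. Under this gain, on every uniform mesh, the energy of every nonzero solution has asymptotic decay rate exactly $\xi/L$ for Finite Differences, and an explicit rate between $24\xi/(7L)$ and $2\sqrt3\,\xi/L$ for Finite Elements. No gain with values in $[0,\xi]$ has a better worst-case rate. In contrast, a linear time-invariant controller fed by the tip velocity needs order at least a multiple of $h^{-1/2}$ to give a mesh-independent rate. The constant in front of the exponential depends on the mesh, and it is proved to blow up as $h\to0$ for every nonnegative gain. No upper bound for this constant is obtained.

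## 1. Introduction

Consider a string of length $L$ and wave speed $c$, fixed at one end and damped at the other with a gain $\gamma(t)\ge0$:

$$
\ddot v-c^2v_{xx}=0\ \text{ in }(0,L)\times\mathbb R^+,\qquad v(0,t)=0,\qquad c^2v_x(L,t)=-\gamma(t)\dot v(L,t).\tag{1}
$$

Its energy is $E(t)=\frac12\int_0^L(|\dot v|^2+c^2|v_x|^2)\,dx$. For a constant gain $\gamma\equiv\xi$, each round trip, of duration $2L/c$, multiplies the energy by $(c-\xi)^2/(c+\xi)^2$. The energy therefore decays at the rate

$$
\sigma_{PDE}=\frac cL\ln\left|\frac{c+\xi}{c-\xi}\right|.\tag{2}
$$

For a semi-discretization with energy $E_h$, the corresponding estimate is

$$
E_h(t)\le K_h\,e^{-\sigma t}E_h(0),\qquad t\ge0.\tag{3}
$$

Its *decay rate* is the supremum of those $\sigma$ for which some $K_h$ makes (3) true for all initial data.

For standard Finite Differences (FD) and linear Finite Elements (FEM) with a constant gain, the decay rate tends to zero with $h$. This was observed by Banks, Ito and Wang [2] and analyzed by Peichl and Wang [14]. The usual remedies change either the scheme or the class of solutions. Mixed elements [2], numerical viscosity [15] and order reduction [11] are of the first kind. Direct Fourier filtering [7, 9] is of the second. Özer and Emran filter the closed-loop system itself and report the following estimate, which is quoted here only for comparison.

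**Theorem 1** [13, Sections 4–5]. *Let $0<\Gamma<1$ and let $h$ be small. Keep only the closed-loop modes with $h^2|\lambda|^2\le4c^2\Gamma$ for FD, or $h^2|\lambda|^2\le12c^2\Gamma$ for FEM. For the constant gain $\xi=c$, the filtered solutions satisfy (3) with $K_h=3$ and $\sigma=\frac{c}{4L}(1-\Gamma)$.*

The gain $\xi=c$ optimizes their estimate, and the rate disappears as the filter is removed. In this paper, the maximal decay rate of the same two models is determined when no filter is used and the gain may vary in time within $[0,\xi]$. On the mesh $h=L/(N+1)$, $N\ge1$, it equals

$$
\sigma_{\max}=\frac{\mu\xi}{L},\qquad 
\mu=\begin{cases}1,&\text{FD},\\ 2\sqrt3\,\tanh\big((N+1)\ln(2+\sqrt3)\big),&\text{FEM}.\end{cases}\tag{4}
$$

For FEM, $24/7\le\mu<2\sqrt3$. The main result, Theorem 5, gives **one on–off gain that attains (4) on all these meshes and for both schemes at once**. It differs from the constant $\xi$ only on a set of times of density zero.

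Two lower bounds accompany this construction. By Theorem 2, linear time-invariant tip-velocity controllers of order $o(h^{-1/2})$ cannot give a mesh-independent rate. By Theorem 3, no nonnegative gain can keep $K_h$ bounded for a fixed $\sigma>0$. Thus switching removes the need for filtering in the exponent of (3), but it cannot do so for the constant.

The mechanism is as follows. The damper contracts volume at the rate $\mu\xi/h$ in a state space of dimension $2L/h$, so the average contraction per direction does not vanish with $h$. A constant gain distributes this contraction very unevenly. Rare bursts of switching can exchange slowly and rapidly decaying directions until all of them decay at the average rate.

On–off boundary damping of the PDE is studied in [12]. Ghisi, Gobbino and Haraux [8] show that pulsating damping can outperform constant damping when it acts on the whole velocity field, and they ask for optimal rates under restrictions on the coefficient. Attaining the average rate by adding freely chosen noise goes back to [1]. In the present problem, only one bounded, nonnegative, rank-one term can be varied.

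Several tools come from earlier work. The cancellation in Lemma 8 is the device of Bochi and Viana [4] and Bochi and Morris [3], who realize it by perturbing the matrices. Here it has to be realized exactly with two given matrices. Invariant cones in exterior powers are known to be the obstruction to controllability of bilinear systems [6], and the enlargement of generators in Lemma 3 follows [10]. The new steps are the exclusion of such cones for FD and FEM, for every $N$ and with no nonresonance assumption, and the construction of a gain common to all meshes.

## 2. Semi-discretizations of (1) in the $x$-variable

Let $N\ge1$, $h=L/(N+1)$ and $n=2N+2$. Write $v=(v_1,\dots,v_{N+1})^T$ with $v_j\approx v(jh,t)$. Let $(Gv)_j=v_j-v_{j-1}$ with $v_0=0$, and let $e=(0,\dots,0,1)^T$. Both schemes of [13] have the form

$$
M\ddot v+\frac{c^2}{h^2}G^TGv+\frac{\gamma(t)}h\,ee^T\dot v=0,\qquad 
E_h=\frac h2\Big(\dot v^TM\dot v+\frac{c^2}{h^2}|Gv|^2\Big),
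$$

with the mass matrices $M$ given below. A *model* means a choice of a scheme and of $N$.

Put $y=\sqrt{h/2}\,\big(\frac chGv,\ M^{1/2}\dot v\big)\in\mathbb R^n$ and $\mu=e^TM^{-1}e$. Then $E_h=|y|^2$ and

$$
\dot y=\Big(J-\frac{\mu\gamma(t)}{h}\,bb^T\Big)y,\qquad 
J=\frac ch\begin{bmatrix}0&GM^{-1/2}\\-M^{-1/2}G^T&0\end{bmatrix},\qquad 
b=\frac1{\sqrt\mu}\begin{bmatrix}0\\M^{-1/2}e\end{bmatrix}.\tag{5}
$$

Here $J^T=-J$ and $|b|=1$. Gains are assumed to be nonnegative and locally integrable, so the evolution is contractive. The solution matrix of (5) is denoted by $U(t)$.

Let $\frac{c^2}{h^2}G^TG\phi_l=\omega_l^2M\phi_l$ for $l=1,\dots,N+1$. The planes $V_l$ spanned by $(G\phi_l,0)$ and $(0,M^{1/2}\phi_l)$ are mutually orthogonal, and $e^{tJ}$ rotates $V_l$ with frequency $\omega_l$. With $P_l$ the orthogonal projection onto $V_l$, define

$$
d_l:=|P_lb|^2=\frac{\phi_{l,N+1}^2}{\mu\,\phi_l^TM\phi_l}.
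$$

### 2.1. Finite Differences

Here $M=I$ and $\mu=1$. The last row of the eigenvalue problem is an interior row with $\phi_{l,N+2}=\phi_{l,N+1}$. Hence $\phi_{l,j}=\sin j\theta_l$, with $|\phi_l|^2=(2N+3)/4$ and

$$
\theta_l=\frac{(2l-1)\pi}{2N+3},\qquad \omega_l=\frac{2c}h\sin\frac{\theta_l}2,\qquad d_l=\frac{4\cos^2(\theta_l/2)}{2N+3}.\tag{6}
$$

### 2.2. Finite Elements

Here $M=\mathrm{tridiag}(\frac16,\frac23,\frac16)$, except that the last diagonal entry is $\frac13$. The last row of the eigenvalue problem is half of an interior row with $\phi_{l,N+2}=\phi_{l,N}$. Hence $\phi_{l,j}=\sin j\theta_l$, with $\phi_l^TM\phi_l=(N+1)(2+\cos\theta_l)/6$ and

$$
\theta_l=\frac{(2l-1)\pi}{2N+2},\qquad \omega_l=\frac{2\sqrt3\,c}{h}\,\frac{\sin(\theta_l/2)}{\sqrt{2+\cos\theta_l}},\qquad d_l=\frac{6}{\mu(N+1)(2+\cos\theta_l)}.\tag{7}
$$

In particular, $d_1<\dots<d_{N+1}$.

To compute $\mu$, let $\cosh\beta=2$, $\beta>0$. The first $N$ rows of $Mw=e$ show that $w_j$ is proportional to $(-1)^j\sinh j\beta$. Since $w_{N+1}=\mu$, this gives $w_N=-\mu\big(2-\sqrt3\coth((N+1)\beta)\big)$. The last row, $w_N+2w_{N+1}=6$, yields the value in (4).

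**Lemma 1.** *The following hold for both schemes.*

1. *There is $C_0=C_0(c,L)$ such that $\omega_{N+1}-\omega_{N+1-r}\le C_0r^2h$ for $1\le r\le N$.*
2. *There is an orthonormal basis $f_1,\dots,f_n$ with $f_n=b$ and*
$$
J=\sum_{j=1}^{n-1}\alpha_j\big(f_jf_{j+1}^T-f_{j+1}f_j^T\big),\qquad \alpha_j\ne0.
$$
*For FD, one can take all $\alpha_j=c/h$.*

**Proof:** In (6) and (7), $\omega_l=\frac ch\Omega(\theta_l)$, where $\Omega$ is smooth and increasing on $[0,\pi]$ and $\Omega'(\pi)=0$. Since $\pi-\theta_{N+1-r}\le(r+1)\pi h/L$, Taylor's formula gives the first claim.

The frequencies are distinct and positive, and all $d_l>0$. Thus $b,Jb,\dots,J^{n-1}b$ is a basis. Orthonormalize it and reverse the order. The resulting matrix of $J$ is skew-symmetric and unreduced Hessenberg, which is the stated form. For FD, it suffices to list the coordinates of $y$ in the order $(Gv)_1,\dot v_1,(Gv)_2,\dot v_2,\dots$ $\square$

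Below, $\Pi_j$ is the orthogonal projection onto $\mathrm{span}(f_1,\dots,f_j)$, and $J_j$ is the leading $j\times j$ block of $J$ in this basis.

## 3. Limits on the Decay as $h\to0$

**Lemma 2.** *If $0\le\gamma\le\xi$, then $\|U(t)\|^2\ge e^{-\sigma_{\max}t}$. Hence the decay rate is at most $\sigma_{\max}$.*

**Proof:** By Liouville's formula and $nh=2L$,

$$
\|U(t)\|^2\ge(\det U(t))^{2/n}=\exp\Big(-\frac\mu L\int_0^t\gamma\Big).\qquad\square\tag{8}
$$

### 3.1. Time-invariant controllers

Replace the damper by an arbitrary linear controller of order $m\ge0$ fed by the tip velocity:

$$
\dot y=Jy-b\,(\ell^T\zeta+d\,b^Ty),\qquad \dot\zeta=F\zeta+g\,b^Ty,\qquad \zeta\in\mathbb R^m.\tag{9}
$$

The coefficients may depend on $h$, and the controller need not be passive or stable. Constant gains correspond to $m=0$.

**Theorem 2.** *If $9(m+1)\le N$, then (9) has an eigenvalue with $\mathrm{Re}\,\lambda\ge-81C_0(m+1)^2h$. Consequently, a positive mesh-independent decay rate requires $m$ to be at least a constant multiple of $h^{-1/2}$ as $h\to0$.*

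**Proof:** Suppose that all eigenvalues $\lambda_j$ satisfy $\mathrm{Re}\,\lambda_j\le-\eta<0$. By a Schur complement, the characteristic polynomial is

$$
\chi(\lambda)=Q_0(\lambda)\det(\lambda-J)+Q_1(\lambda)\det(\lambda-J_{n-1}),\qquad \deg Q_0,\ \deg Q_1\le m.
$$

Multiply $\chi$ by a unimodular constant so that $R(\omega):=\mathrm{Re}\,\chi(i\omega)$ is nonzero at every $\pm\omega_l$. Then $R=A_0X_n+A_1X_{n-1}$, where $A_0,A_1$ are real polynomials of degree at most $m$, and $X_j$ is the characteristic polynomial of the Hermitian tridiagonal matrix $-iJ_j$.

The zeros of $X_{n-1}$ strictly interlace the zeros $\pm\omega_l$ of $X_n$. So, in each of the $n-1$ gaps between the latter, either $A_1$ or $R$ has a zero. Thus $R$ has a zero in all but at most $m$ gaps. Since $\deg R\le n+m$, at most $2m+1$ zeros of $R$ lie in $[\omega_{N+1},\infty)$.

Let $\vartheta(\omega)$ be a continuous argument of $\chi(i\omega)$. Then $R(\omega)=0$ exactly when $\vartheta(\omega)\in\frac\pi2+\pi\mathbb Z$, and

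$$
\vartheta'(\omega)=\sum_j\frac{|\mathrm{Re}\,\lambda_j|}{|i\omega-\lambda_j|^2}>0.
$$

It follows that $\vartheta$ increases by less than $(2m+2)\pi$ on $[\omega_{N+1},\omega_{N+1}+\eta]$.

Moreover, $|i\omega-\lambda_j|\le2|i(\omega-\eta)-\lambda_j|$, so $\vartheta'(\omega-\eta)\le4\vartheta'(\omega)$. Hence $\vartheta$ increases by less than $(8m+8)\pi$ on $[\omega_{N+1}-\eta,\omega_{N+1}]$. This interval therefore contains at most $8m+8$ zeros of $R$, and so at most $9m+8$ whole gaps. Lemma 1 with $r=9m+9$ gives $\eta<81C_0(m+1)^2h$. $\square$

### 3.2. Time-dependent gains

**Theorem 3.** *For both schemes and every gain $\gamma\ge0$,*
$$
\|U(t)\|^2\ge1-C_0ht.
$$
*For FD with $0\le\gamma\le\xi$, also*
$$
\|U(t)\|^2\ge1-\pi^2\xi h^2t/L^3.
$$
*If (3) holds for all data with $\sigma>0$, these bounds force $K_h\ge\frac12e^{\sigma/(2C_0h)}$ and $K_h\ge\frac12e^{\sigma L^3/(2\pi^2\xi h^2)}$, respectively.*

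**Proof:** Choose a complex unit vector $y_0$ with $b^Ty_0=0$ in the span of the eigenvectors of $J$ for $i\omega_N$ and $i\omega_{N+1}$. Let $\omega=(\omega_N+\omega_{N+1})/2$. Then $e^{i\omega t}y_0$ satisfies (5) up to a residual of norm $(\omega_{N+1}-\omega_N)/2\le C_0h/2$. Duhamel's formula and contractivity give $\|U(t)\|\ge1-C_0ht/2$, which implies the first bound.

For FD, take a real unit vector $y_0\in V_{N+1}$. Put $u=b^TU(t)y_0$ and $u_0=b^Te^{tJ}y_0$. Then

$$
0\le|U(t)y_0-e^{tJ}y_0|^2=-\frac2h\int_0^t\gamma\,u\,(u-u_0).
$$

By the Cauchy–Schwarz inequality, $\int_0^t\gamma u^2\le\int_0^t\gamma u_0^2\le\xi\,d_{N+1}t$. By (6),

$$
d_{N+1}\le\frac{4\pi^2}{(2N+3)^3}\le\frac{\pi^2h^3}{2L^3}.
$$

The second bound now follows from $1-|U(t)y_0|^2=\frac2h\int_0^t\gamma u^2$. For the estimates on $K_h$, evaluate (3) at the time when each lower bound equals $1/2$. $\square$

## 4. Absence of Invariant Cones

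Fix $\xi>0$. A *word* $w$ is a function from a finite interval $[0,|w|)$ to $\{0,1\}$ with finitely many jumps. The empty word is allowed. For a given model, $U_w$ is the solution matrix of (5) at time $|w|$ with gain $\xi w(t)$. Let $\mathcal S$ be the closure of $\{U_w\}$ in the space of all $n\times n$ matrices. It is a semigroup of contractions.

**Lemma 3.** *Let $b_t=e^{tJ}b$ and $D=\frac12\sum_ld_lP_l$. For all $t\in\mathbb R$, $s\ge0$ and $1\le j\le n$, the semigroup $\mathcal S$ contains*
$$
e^{tJ},\qquad e^{-sb_tb_t^T},\qquad e^{-sD},\qquad \Pi_j,\qquad e^{tJ_j}\Pi_j.
$$

**Proof:** By the Lie product formula, $\mathcal W=\{X:e^{sX}\in\mathcal S\text{ for all }s\ge0\}$ is a closed convex cone. It contains $J$ and $J-\frac{\mu\xi}hbb^T$.

Since $e^{tJ}$ is orthogonal, there are $t_i\to\infty$ with $e^{t_iJ}\to I$. Hence $e^{-sJ}=\lim e^{(t_i-s)J}\in\mathcal S$, so $-J\in\mathcal W$ and then $-bb^T\in\mathcal W$. Conjugation by $e^{tJ}$ gives $-b_tb_t^T\in\mathcal W$. The frequencies are distinct, so the time average of $b_tb_t^T$ is $D$. Thus $-D\in\mathcal W$.

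Next, $\Pi_n=I$ and $\Pi_{n-1}=\lim_{s\to\infty}e^{-sbb^T}$ belong to $\mathcal S$. Suppose that $\Pi_j\in\mathcal S$ for some $2\le j\le n-1$. Since
$$
(I-\Pi_j)e^{\tau J}\Pi_j=-\tau\alpha_jf_{j+1}f_j^T+O(\tau^2),
$$
the semigroup contains
$$
\Pi_je^{-\tau J}\Pi_je^{\tau J}\Pi_j=\Pi_j-\tau^2\alpha_j^2f_jf_j^T+O(\tau^3).
$$
Take $\tau^2=s/r$, raise this matrix to the power $r$, and let $r\to\infty$. This gives $e^{-s\alpha_j^2f_jf_j^T}\Pi_j\in\mathcal S$. Letting $s\to\infty$ gives $\Pi_{j-1}\in\mathcal S$.

Finally, $e^{tJ_j}\Pi_j=\lim_{r\to\infty}(\Pi_je^{tJ/r}\Pi_j)^r$. $\square$

For $1\le k\le n-1$, a matrix $S$ acts on the Euclidean space $\Lambda^k\mathbb R^n$ by its exterior power $\Lambda^kS$. Write $\widehat X=\frac d{ds}\Lambda^ke^{sX}\big|_{s=0}$. The next lemma is a simple case of Brockett's description of feedback Lie algebras [5].

**Lemma 4.** *A subspace of $\Lambda^k\mathbb R^n$ invariant under $\Lambda^ke^{sJ}$ and $\Lambda^ke^{-sbb^T}$ for all $s\ge0$ is zero or the whole space.*

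**Proof:** The subspace is invariant under $\widehat X$ for every $X$ in the Lie algebra generated by $J$ and $bb^T$. Write $E_{ij}=f_if_j^T$. The brackets $[E_{nn},J]$ and $[E_{nn},[E_{nn},J]]$ are nonzero multiples of $E_{n-1,n}+E_{n,n-1}$ and $E_{n-1,n}-E_{n,n-1}$.

The algebra therefore contains $E_{n-1,n}$ and $E_{n,n-1}$, and hence also $E_{n-1,n-1}$ and $\Pi_{n-1}J\Pi_{n-1}$. By induction it is $\mathfrak{gl}_n(\mathbb R)$, which acts irreducibly on $\Lambda^k\mathbb R^n$. $\square$

An *invariant cone* will mean a closed convex cone $\mathcal C\subset\Lambda^k\mathbb R^n$, different from $\{0\}$ and from the whole space, with $(\Lambda^kS)\mathcal C\subset\mathcal C$ for all $S\in\mathcal S$. By Lemma 4, such a cone satisfies

$$
\mathcal C\cap(-\mathcal C)=\{0\},\qquad \mathcal C-\mathcal C=\Lambda^k\mathbb R^n.\tag{10}
$$

Let $\Delta_k(S)$ be the leading $k\times k$ minor of $S$ in the basis $(f_j)$. Each entry of a special orthogonal matrix equals its cofactor, so

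$$
\Delta_k\big(e^{tJ_{k+1}}\Pi_{k+1}\big)=f_{k+1}^Te^{tJ_{k+1}}f_{k+1}=:\psi_k(t).\tag{11}
$$

Trigonometric polynomials below may have arbitrary real frequencies. If such a polynomial has one sign and mean zero, then its square has mean zero, so it vanishes identically.

**Lemma 5.** *If $\Delta_k(S)<0$ for some $S\in\mathcal S$, there is no invariant cone in $\Lambda^k\mathbb R^n$. For both schemes, this is the case whenever $k$ is odd.*

**Proof:** Let $f=f_1\wedge\dots\wedge f_k$, so that $\Lambda^k\Pi_k=ff^T$. If $\mathcal C$ is an invariant cone, (10) gives $p\in\mathcal C$ with $f^Tp\ne0$. Then $(f^Tp)f\in\mathcal C$. Applying $\Lambda^k(\Pi_kS)$ gives $\Delta_k(S)(f^Tp)f\in\mathcal C$, which contradicts (10).

For odd $k$, $\det J_{k+1}=(\alpha_1\alpha_3\cdots\alpha_k)^2\ne0$. Thus $\psi_k$ is a trigonometric polynomial of mean zero. Since $\psi_k(0)=1$, it takes a negative value. $\square$

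Even $k$ requires a different argument for each scheme.

### 4.1. Finite Differences

**Lemma 6.** *For FD, there is no invariant cone for any $1\le k\le n-1$.*

**Proof:** Rescale time so that all $\alpha_j=1$. By Lemma 5, it suffices to find a negative minor for $k\ge4$ and for $k=2$.

Let $k\ge4$. By the spectral theorem, $\psi_k(t)=\int\cos(\omega t)\,d\nu(\omega)$ for a probability measure $\nu$ with
$$
\int\omega^{2r}d\nu=|J_{k+1}^rf_{k+1}|^2=1,\ 2,\ 5,\ 14\qquad\text{for } r=1,2,3,4.
$$
These numbers count the closed walks of length $2r$ from an endpoint of a path with at least five vertices. The cosine is bounded above by its Taylor polynomial of degree eight. Therefore
$$
\psi_k(\sqrt5)\le1-\frac5{2!}+\frac{2\cdot5^2}{4!}-\frac{5\cdot5^3}{6!}+\frac{14\cdot5^4}{8!}=-\frac{13}{192}<0.
$$

Let $k=2$ and $f=f_1\wedge f_2$. The eigenvalues of $J_4$ are $\pm i(\sqrt5\pm1)/2$, so those of $\widehat J_4$ on $\Lambda^2\mathbb R^4$ are $0,\pm i,\pm i\sqrt5$. Moreover,
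$$
\widehat J_4f=-f_1\wedge f_3,\qquad \widehat J_4^{\,2}f=-f_1\wedge f_2+f_1\wedge f_4+f_2\wedge f_3.
$$
The spectral measure of $f$ thus has second and fourth moments $1$ and $3$. These determine its weights, and
$$
\Delta_2\big(e^{tJ_4}\Pi_4\big)=\frac25+\frac12\cos t+\frac1{10}\cos(\sqrt5\,t).
$$
At $t=\pi$, this equals $\frac1{10}\big(\cos(\sqrt5\pi)-1\big)<0$. $\square$

### 4.2. Finite Elements

**Lemma 7.** *For FEM, there is no invariant cone for any $1\le k\le n-1$.*

**Proof:** By Lemma 5, assume that $k=2r$ with $1\le r\le N$. Suppose that $\mathcal C$ is an invariant cone. Let $V=V_1\oplus\dots\oplus V_r$, let $P$ be the orthogonal projection onto $V$, and let $z$ be a unit $k$-vector representing $V$.

*Step 1: the cone lies strictly on one side of $z^\perp$.* Since the $d_l$ increase strictly, the smallest eigenvalue of $\widehat D$ is simple, with eigenvector $z$. Hence suitable positive multiples of $\Lambda^ke^{-sD}$ converge to $zz^T$, and $zz^T\mathcal C\subset\mathcal C$. By (10), the sign of $z$ can be chosen so that $z\in\mathcal C$ and $z^Tp\ge0$ for all $p\in\mathcal C$.

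Let $\mathcal F=\mathcal C\cap z^\perp$. The orthogonal maps $\Lambda^ke^{tJ}$ fix $z$, so they preserve $\mathcal F$. Since $B_t=b_tb_t^T$ is a rank-one projection,
$$
\Lambda^ke^{-sB_t}=I-(1-e^{-s})\widehat B_t.
$$
For $p\in\mathcal F$, invariance of $\mathcal C$ therefore gives $z^T\widehat B_tp\le0$ for all $t$. This trigonometric polynomial has mean $z^T\widehat Dp=0$, so it vanishes identically.

Thus $\Lambda^ke^{-sbb^T}$ also preserves $\mathcal F$. Lemma 4, applied to the span of $\mathcal F$, gives $\mathcal F=\{0\}$. By compactness, there is $\delta>0$ with
$$
z^Tp\ge\delta|p|\qquad\text{for all }p\in\mathcal C.\tag{12}
$$

*Step 2: an extremal state.* Let $S\in\mathcal S$ be invertible and put $p=(\Lambda^kS)z$. The ratio $z^Tp/|p|$ is the product of the cosines of the principal angles between $V$ and $SV$. By (12), each cosine is at least $\delta$. Hence $|Py|\ge\delta|y|$ for $y\in SV$.

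Let $Y$ be the closure of the set of unit vectors in all these spaces $SV$. It is compact, and it is invariant under $y\mapsto Sy/|Sy|$ for invertible $S\in\mathcal S$. Choose $y\in Y$ minimizing $|Py|^2$, and call the minimum $\rho$. Then $\rho\ge\delta^2>0$. Also $\rho<1$, since otherwise $V$ would contradict Lemma 4 with $k=1$.

Define
$$
u_1(t)=b_t^TPy,\qquad u_2(t)=b_t^T(I-P)y,\qquad u=u_1+u_2.
$$
Both $u_1$ and $u_2$ are nonzero trigonometric polynomials, because $0<\rho<1$ and all $d_l>0$. The frequencies of $u_1$ lie in $(0,\omega_r]$, and those of $u_2$ are at least $\omega_{r+1}$.

For $y_s=e^{-sB_t}y$, minimality gives
$$
0\le\frac d{ds}\frac{|Py_s|^2}{|y_s|^2}\bigg|_{s=0}=2u(t)\big(\rho u(t)-u_1(t)\big).
$$
At a zero of $u_2$, the right-hand side is $2(\rho-1)u_1(t)^2$. Therefore every real zero of $u_2$ is a zero of $u_1$.

*Step 3: counting zeros.* The classical Sturm–Hurwitz argument shows that this is impossible. Let $Z(u,T)$ count the distinct zeros of $u$ in $[0,T]$. By Rolle's theorem, $Z(u',T)\ge Z(u,T)-1$.

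Let $\omega$ be the highest frequency present in $u_1$. As $j\to\infty$, the function $\omega^{-4j}u_1^{(4j)}$ converges to a nonzero sinusoid of frequency $\omega$, uniformly on $\mathbb R$ together with its derivative. For a fixed large $j$, it therefore has $\omega T/\pi+O(1)$ zeros in $[0,T]$. Hence
$$
Z(u_1,T)\le\omega_rT/\pi+O(1).
$$
Repeated integration of $u_2$, with zero means, isolates its lowest frequency in the same way. This gives
$$
Z(u_2,T)\ge\omega_{r+1}T/\pi-O(1).
$$
For large $T$, these bounds contradict Step 2. $\square$

The singular limits in Lemma 3 were needed only to exclude cones. The resulting statement is exact and concerns actual words.

**Theorem 4.** *For every model, there is $T<\infty$ with the following property. For all $1\le k\le n-1$ and all unit vectors $p,q\in\Lambda^k\mathbb R^n$, some word $g$ with $|g|\le T$ satisfies*
$$
q^T(\Lambda^kU_g)\,p=0.
$$

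**Proof:** Suppose that $q^T(\Lambda^kU_g)p\ge0$ for every word $g$. Then the closed convex cone generated by the vectors $(\Lambda^kU_g)p$ is nonzero, lies in a half-space, and is invariant under $\mathcal S$. This contradicts Lemma 6 or Lemma 7.

Thus each pair $(p,q)$ has a word that makes the expression negative. The same word works for nearby pairs. By compactness, finitely many words suffice for all $p$, $q$ and $k$. Let $T$ be their largest length.

Given $p$ and $q$, change the sign of $q$ if necessary so that $q^Tp\ge0$. Along the initial segments of the corresponding word, the expression passes continuously from a nonnegative value to a negative one. It therefore vanishes for some initial segment. $\square$

## 5. Maximal Decay Rate and Construction of the On–Off Gain

For a model and a word $w$, let $s_1\ge\dots\ge s_n>0$ be the singular values of $U_w$. Their imbalance is measured by

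$$
\Phi_j(w)=\ln\|\Lambda^jU_w\|-\frac jn\ln\det U_w,\qquad \Phi(w)=\sum_{j=1}^{n-1}\Phi_j(w),
$$

where $\|\Lambda^jU_w\|=s_1\cdots s_j$. Each $\Phi_j$ is nonnegative and subadditive under concatenation of words, and $\Phi_0=\Phi_n=0$.

Put $\kappa=\mu\xi/h$. Contractivity and Liouville's formula give $\Phi_j(w)\le\kappa|w|$. Also,

$$
\Big|\ln s_j-\frac1n\ln\det U_w\Big|=|\Phi_j(w)-\Phi_{j-1}(w)|\le\Phi(w).\tag{13}
$$

For any words $w$ and $g$, subadditivity gives

$$
\Phi(wgw)\le2\Phi(w)+n\kappa|g|.\tag{14}
$$

A suitable choice of $g$ reduces the factor $2$.

**Lemma 8.** *Fix a model, and let $T$ be as in Theorem 4. For every word $w$, there is a word $g$ with $|g|\le T$ and*
$$
\Phi(wgw)\le(2-n^{-3})\,\Phi(w)+\ln2+n\kappa T.
$$

**Proof:** Choose $k$ maximizing $\ln(s_k/s_{k+1})$, and call this maximum $\delta$. Since $\Phi_j(w)\le j\ln(s_1/s_n)\le n^2\delta$, one has $\delta\ge n^{-3}\Phi(w)$.

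The two largest singular values of $\Lambda^kU_w$ are $s=s_1\cdots s_k$ and $se^{-\delta}$. Hence there are unit vectors $p,q$ such that
$$
\Lambda^kU_w=s\,(pq^T+R),\qquad \|R\|=e^{-\delta},\qquad \|pq^T+R\|=1.
$$
Choose $g$ by Theorem 4 and put $X=\Lambda^kU_g$. Since $q^TXp=0$ and $\|X\|\le1$,
$$
\|\Lambda^kU_{wgw}\|=s^2\,\big\|RXpq^T+(pq^T+R)XR\big\|\le2s^2e^{-\delta}.
$$
It follows that
$$
\Phi_k(wgw)\le2\Phi_k(w)-\delta+\ln2+\kappa T.
$$
For $j\ne k$, use $\Phi_j(wgw)\le2\Phi_j(w)+\kappa T$. Summing over $j$ proves the claim. $\square$

By (14), an improvement made for one model costs the others only an additive constant. Several models can therefore be treated in turn.

**Lemma 9.** *Given finitely many models and $0<\varepsilon\le1$, there is a nonempty word $W$ such that:*

1. *$\Phi(W)\le\varepsilon|W|$ for each of these models;*
2. *at least the fraction $1-\varepsilon$ of $W$ consists of intervals, each of length at least $1/\varepsilon$, on which $W=1$.*

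**Proof:** Let there be $r$ models, and let $T$ be the largest of their times in Theorem 4. Choose $C$ and $\theta<1$ so that, for each model,
$$
n\kappa\le C,\qquad \ln2+n\kappa T\le C,\qquad 1-\tfrac12n^{-3}\le\theta.
$$
Let $w_0\equiv1$ have length $T_0$. Define $w_{i+1}=w_ig_iw_i$, where $g_i$ is given by Lemma 8 for the models taken in cyclic order.

Fix one model and put $x_i=2^{-i}\Phi(w_i)$. By (14), $x_{i+1}\le x_i+2^{-i-1}C$ at every step. Once in every $r$ steps, Lemma 8 improves this to $x_{i+1}\le\theta x_i+2^{-i-1}C$. Since $x_0\le CT_0$, after $q$ cycles
$$
x_{qr}\le\theta^qCT_0+C.
$$

The word $W=w_{qr}$ consists of $2^{qr}$ copies of $w_0$, separated by words of length at most $T$. Therefore
$$
\frac{\Phi(W)}{|W|}\le C\theta^q+\frac C{T_0},
$$
and the separating words occupy at most the fraction $T/T_0$ of $W$. Take $q$ and $T_0$ large. $\square$

**Theorem 5.** *Let $c,L,\xi>0$. There is a function $a:[0,\infty)\to\{0,1\}$, with finitely many jumps on bounded intervals and with $\frac1t\int_0^ta\to1$, such that the following holds. For both FD and FEM, for every $N\ge1$, and for every nonzero solution with gain $\gamma=\xi a$,*

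$$
\lim_{t\to\infty}\frac1t\ln\frac{E_h(t)}{E_h(0)}=-\sigma_{\max},\tag{15}
$$

*where $\sigma_{\max}$ is given by (4). For each fixed model, the limit is uniform in the initial data. In particular, (3) holds for every $\sigma<\sigma_{\max}$ with a constant $K_h$ depending on the model and on $\sigma$. No gain with values in $[0,\xi]$ has a larger decay rate.*

**Proof:** Enumerate the countably many models. Let $W_r$ be given by Lemma 9 for the first $r$ models, with $\varepsilon=1/r$. Choose positive integers $q_r$ with $q_r|W_r|\ge r|W_{r+1}|$. Let $a$ consist of $q_1$ copies of $W_1$, followed by $q_2$ copies of $W_2$, and so on.

If $t$ falls inside a copy of $W_{r+1}$, then $|W_{r+1}|\le t/r$. Hence $a|_{[0,t)}$ is a concatenation of complete words and a remainder of length $o(t)$.

Fix a model, and let $r_0$ be at least its index. The words with index below $r_0$ have bounded total length. Subadditivity and Lemma 9 thus give
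$$
\limsup_{t\to\infty}\frac{\Phi(a|_{[0,t)})}t\le\frac1{r_0},\qquad 
\liminf_{t\to\infty}\frac1t\int_0^ta\ge1-\frac1{r_0}.
$$
Since $r_0$ is arbitrary, $\Phi(a|_{[0,t)})=o(t)$ and $\int_0^ta=t+o(t)$.

By (8) and (13), every singular value of $U(t)$ satisfies $\ln s_j(t)^2=-\sigma_{\max}t+o(t)$. Now (15), with its uniformity, follows from
$$
s_n(t)^2\le E_h(t)/E_h(0)\le s_1(t)^2.
$$
Optimality is Lemma 2. $\square$

**Remark 1 (periodic gains).** Repeating the word of Lemma 9 gives a periodic gain whose decay rate is at least $(1-\varepsilon)\sigma_{\max}-2\varepsilon$ on each of the finitely many chosen models.

**Remark 2 (the PDE keeps its rate).** With the gain $\xi a$, each reflection in (1) multiplies the energy density by $1$ or by $(c-\xi)^2/(c+\xi)^2$. The damper is on during intervals whose lengths tend to infinity and whose union has density one. Hence (1) still has the rate (2) if $\xi\ne c$, and its solutions still vanish in finite time if $\xi=c$.

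**Remark 3 (uniform estimates for filtered data can be kept).** Suppose that the constant gain $\xi$ gives $E_h(t)\le Ke^{-\sigma_0t}E_h(0)$ on some class of data, as in Theorem 1. Let $\sigma<\min(\sigma_0,\sigma_{\max})$ and take $K_h$ from Theorem 5. Keep the damper on until a mesh-dependent time $T_h$ with $K_he^{-(\sigma_0-\sigma)T_h}\le1$, and then start $a$. For data in that class and $t\ge T_h$,
$$
E_h(t)\le K_he^{-\sigma(t-T_h)}\,Ke^{-\sigma_0T_h}E_h(0)\le Ke^{-\sigma t}E_h(0).
$$
The same bound holds for $t\le T_h$. These data therefore keep the uniform constant $K$, while all nonzero data satisfy (15).

## 6. A Numerical Example

Take the test case of [13]: $c=L=1$, $N=30$ and $\xi=0.9$. The last row of the table is evaluated from (4), not from a simulation.

| | FD | FEM |
|---|---|---|
| Rate estimate in [13], constant gain, 40 eigenvalues removed | 0.1864 | 0.2205 |
| Exact asymptotic rate, on–off gain, no eigenvalue removed | 0.9 | 3.1177 |

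The first row comes with a mesh-independent constant, and the second does not. By Theorem 3, for any gain in $[0,0.9]$, some FD solution still has half of its energy at $t=54$.

The PDE rate is $\ln19\approx2.9444$. Under the same on–off gain, every nonzero FD solution thus decays asymptotically more slowly than the PDE, and every nonzero FEM solution decays faster.

## 7. Conclusions

Among gains with values in $[0,\xi]$, the maximal decay rate of the unfiltered FD and FEM models is exactly $\mu\xi/L$, and one on–off gain attains it on all uniform meshes. This rate stays away from zero as $h\to0$. It also grows linearly in $\xi$, so the value $\xi=c$ has no special role once switching is allowed. Linear time-invariant tip-velocity controllers of bounded order cannot give a mesh-independent rate, and no nonnegative gain can give a mesh-independent constant at a fixed positive rate.

The time $T$ in Theorem 4 comes from compactness. The proof therefore gives neither explicit switching times nor an upper bound for $K_h$. It remains open whether, for a fixed rate $0<\sigma<\sigma_{\max}$, a mesh-dependent gain in $[0,\xi]$ can make $\ln K_h$ polynomial in $1/h$. By Theorem 3, the degree would have to be at least two for FD and at least one for FEM.

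## References

1. L. Arnold, H. Crauel, V. Wihstutz, Stabilization of linear systems by noise, *SIAM J. Control Optim.* 21 (1983), 451–461.
2. H. T. Banks, K. Ito, C. Wang, Exponentially stable approximations of weakly damped wave equations, *Internat. Ser. Numer. Math.* 100, Birkhäuser (1991), 1–33.
3. J. Bochi, I. D. Morris, Continuity properties of the lower spectral radius, *Proc. London Math. Soc.* 110 (2015), 477–509.
4. J. Bochi, M. Viana, The Lyapunov exponents of generic volume-preserving and symplectic maps, *Ann. of Math.* 161 (2005), 1423–1485.
5. R. W. Brockett, Linear feedback systems and the groups of Galois and Lie, *Linear Algebra Appl.* 50 (1983), 45–60.
6. E. V. Castelani, J. A. N. Cossich, A. J. Santana, E. C. Viscovini, Invariant cones for semigroups and controllability of bilinear control systems, arXiv:2107.11475.
7. H. El Boujaoui, H. Bouslous, L. Maniar, Boundary stabilization for 1-d semi-discrete wave equation by filtering technique, *Bull. TICMI* 17 (2013), 1–18.
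8. M. Ghisi, M. Gobbino, A. Haraux, The remarkable effectiveness of time-dependent damping terms for second order evolution equations, *SIAM J. Control Optim.* 54 (2016), 1266–1294.
9. J. A. Infante, E. Zuazua, Boundary observability for the space semi-discretizations of the 1-D wave equation, *M2AN* 33 (1999), 407–438.
10. V. Jurdjevic, I. Kupka, Control systems on semi-simple Lie groups and their homogeneous spaces, *Ann. Inst. Fourier* 31 (1981), 151–179.
11. J. Liu, B.-Z. Guo, A new semidiscretized order reduction finite difference scheme for uniform approximation of one-dimensional wave equation, *SIAM J. Control Optim.* 58 (2020), 2256–2287.
12. P. Martinez, J. Vancostenoble, Stabilization of the wave equation by on-off and positive-negative feedbacks, *ESAIM Control Optim. Calc. Var.* 7 (2002), 335–377.
13. A. Ö. Özer, R. Emran, Revisiting the direct Fourier filtering technique for the maximal decay rate of boundary-damped wave equation by Finite Differences and Finite Elements, arXiv:2306.11398.
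14. G. H. Peichl, C. Wang, Asymptotic analysis of stabilizability of a control system for a discretized boundary damped wave equation, *Numer. Funct. Anal. Optim.* 19 (1998), 91–113.
15. L. T. Tebou, E. Zuazua, Uniform boundary stabilization of the finite difference space discretization of the 1-d wave equation, *Adv. Comput. Math.* 26 (2007), 337–365.
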